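# Loss of edge and vertex singularities in $P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

We study the two $P_1$ methods of Brenner, Sung and Gedicke on a Lipschitz polyhedron, for shape-regular meshes whose element diameters lie between $h^\gamma$ and $h$, up to constants. We construct such meshes on which both methods converge to the solution of a modified problem, whose state space lacks the edge and vertex singularities with exponents below $(\gamma-1)/2$. For $\gamma>3$ the limit is the minimizer among states in $H^2$. For $1<\gamma\le5$ no meshes of this class give a larger limiting cost. This determines, for every nonconvex Lipschitz polyhedron, the largest $\gamma$ that guarantees convergence to the true solution. It equals $7/3$ for the L-shaped block and can be arbitrarily close to $1$.

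**Keywords:** optimal control; pointwise state constraints; nonconvex polyhedra; shape-regular meshes; Sapondzhyan paradox; mass lumping.

## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. Our data are $y_d\in L_2(\Omega)$, $\beta>0$, $g\in C^2(\bar\Omega)$ and $\psi\in C(\bar\Omega)$, with $\psi>g$ on $\partial\Omega$. We write $\|\cdot\|_U$ for the norm of $L_2(U)$ and omit $U=\Omega$. The space
$$E=\{z\in H_0^1(\Omega):\Delta z\in L_2(\Omega)\},$$
normed by $\|\Delta z\|$, embeds in $H^{1+\alpha_0}(\Omega)\subset C(\bar\Omega)$ for some $\alpha_0\in(\frac12,1]$ (cf. Dauge, 1988). After elimination of the control $u=-\Delta y$, the problem of Casas (1986) reads
$$\bar y=\operatorname*{argmin}_{y\in g+E,\ y\le\psi}J(y),\qquad J(y)=\tfrac12\|y-y_d\|^2+\tfrac\beta2\|\Delta y\|^2,\qquad \bar u=-\Delta\bar y. \tag{1.1}$$

Finite element methods for such problems on smooth or convex domains were analysed in Deckelnick & Hinze (2007), Meyer (2008) and Casas *et al.* (2014). Brenner *et al.* (2020) proved error estimates for two $P_1$ methods on general polygons and polyhedra by working in $E$, which for nonconvex $\Omega$ is larger than $H^2(\Omega)\cap H_0^1(\Omega)$. They allow graded meshes in two dimensions but require quasi-uniformity in three.

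We determine how far this requirement can be relaxed, and what the methods can converge to beyond that point. A shape-regular family of conforming tetrahedral meshes $\mathcal T_h$ is *of type* $\gamma>1$ if
$$C^{-1}h^\gamma\le h_T=\operatorname{diam}T\le Ch\qquad\forall\,T\in\mathcal T_h .$$

An edge $e$ of $\Omega$ with dihedral angle $\vartheta_e$ has the exponent $\lambda_e=\pi/\vartheta_e>\frac12$. A vertex $p$ has the exponent $\lambda_p>0$, where $\lambda_p(\lambda_p+1)$ is the first Dirichlet eigenvalue of the spherical cross-section of $\Omega$ at $p$. We call $e$ *singular* if $\lambda_e<1$, and $p$ *singular* if $\lambda_p<\frac12$.

A *corner set* $\Gamma$ is a union of closed edges and vertices, and $\Sigma$ is the union of all closed edges. Let $E_\Gamma$ be the closure in $E$ of the functions that vanish near $\Gamma$. It consists of the members of $E$ that have no singular part on $\Gamma$ (Lemma 2.4). Let $\bar y_\Gamma$ solve (1.1) with $E_\Gamma$ in place of $E$. Finally, put $\Lambda=(\gamma-1)/2$ and
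$$\Gamma_\gamma=\begin{cases}\text{the union of the closed edges and vertices with exponent}<\Lambda&\text{if }\gamma\le3,\\ \Sigma&\text{if }\gamma>3.\end{cases}$$

We prove the following for both methods.

- If $1<\gamma\le5$, then on every family of type $\gamma$ the discrete optimal costs accumulate only in $[J(\bar y),J(\bar y_{\Gamma_\gamma})]$ (Theorem 5.2).
- For every $\gamma>1$ and every corner set $\Gamma\subset\Gamma_\gamma$, there is a family of type $\gamma$ on which, for all data, the discrete states and controls converge to $\bar y_\Gamma$ and $-\Delta\bar y_\Gamma$ (Theorem 7.2). These meshes are quasi-uniform outside a shrinking neighbourhood of $\Gamma$.
- If $\Omega$ is nonconvex and $\lambda_*$ is the least exponent of a singular edge or vertex, then convergence to $(\bar y,\bar u)$ holds for all data and all families of type $\gamma$ if and only if $\gamma\le1+2\lambda_*$ (Corollary 7.3).

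For comparison, the inverse estimate behind Lemma 4.2 of Brenner *et al.* (2020) extends only to $\gamma<2\alpha_0$. On the L-shaped block this means $\gamma<4/3$, whereas the exact range is $\gamma\le7/3$.

The case $\Gamma=\Sigma$ reverses the Sapondzhyan paradox. There, splitting the hinged plate problem into two Poisson problems produces a solution in $E$ when one in $H^2$ is wanted (cf. Nazarov & Sweers, 2007; Zhang & Zhang, 2008). Here a split method returns the plate solution when the solution in $E$ is wanted.

Wrong limits caused by the discretization of control constraints appear in Wachsmuth & Wachsmuth (2016). Pointwise finite element estimates without quasi-uniformity are known under grading or angle conditions (cf. Demlow *et al.*, 2012; Diening *et al.*, 2021). Our construction uses the fact that flat elements act as constraints (cf. Babuška & Aziz, 1976; Kučera, 2016) to obtain a discrete counterpart of the unbounded extremals of De Giorgi (1968). Geometrically layered tetrahedral meshes also occur in Proposition 3.5 of the preprint arXiv:2612.49859, where they show that a discrete Laplacian need not control the jumps of normal derivatives.

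Sections 2 and 3 treat the continuous and discrete problems, and Section 4 collects estimates for shape-regular meshes. The upper bound is proved in Section 5. The meshes are built in Section 6 and their limit is identified in Section 7. Constants $C$ and $c$ are positive and never depend on $h$, and both $h$ and the lengths $\delta$ below are taken to be small.

## 2. The continuous problem

### 2.1 Cut-off functions

Let $N_\delta=N_\delta(\Gamma)=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\delta\}$ and $B_\delta(x_0)=N_\delta(\{x_0\})$. Let $0\le\chi_\delta\le1$ be smooth, equal to $1$ on $N_{\delta/2}$ and $0$ on $\Omega\setminus N_\delta$, with $|D^j\chi_\delta|\le C\delta^{-j}$. The Friedrichs inequality
$$\|v\|_{N_\delta}\le C\delta\|\nabla v\|_{N_{2\delta}}\qquad\forall\,v\in H_0^1(\Omega)\tag{2.1}$$
gives
$$\|\nabla(\chi_\delta z)\|+\delta\|\Delta(\chi_\delta z)\|\le C\big(\|\nabla z\|_{N_{2\delta}}+\delta\|\Delta z\|\big)\qquad\forall\,z\in E.\tag{2.2}$$

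**Lemma 2.1** For every corner set, $v\in H_0^1(\Omega)$ and $G\in[H^1(N_{C\delta})]^3$,
$$\|\nabla v\|_{N_\delta}\le C\big(\|\nabla v-G\|_{N_{C\delta}}+\delta\|\nabla G\|_{N_{C\delta}}\big).$$

*Proof.* For $x_0\in\Gamma$ choose $U$, uniformly bi-Lipschitz to a cube of side $\delta$, with $B_{2\delta}(x_0)\subset U\subset B_{C\delta}(x_0)$. Let $\ell$ be the affine function for which $G-\nabla\ell$ and $v-\ell$ have mean zero on $U$. The Poincaré and trace inequalities give
$$\delta^{-1/2}\|v-\ell\|_{\partial U}+\|\nabla(v-\ell)\|_U\le C\big(\|\nabla v-G\|_U+\delta\|\nabla G\|_U\big).$$
Now $v$ vanishes on two discs of radius $c\delta$ in $\partial U$ that lie in nonparallel planes. Hence $\|\nabla\ell\|_U\le C\delta^{-1/2}\|v-\ell\|_{\partial U}$. Sum the squares over a maximal $\delta$-separated subset of $\Gamma$. $\square$

If $z\in E$ is of class $H^2$ near $\Gamma$, then $\chi_\delta z$ is bounded in $E$, by (2.2) and Lemma 2.1 with $G=\nabla z$. So $z-\chi_\delta z\rightharpoonup z$, and $z\in E_\Gamma$.

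Multiplication by a smooth function is continuous on $E$. Therefore
$$D_\Gamma=\{\chi\zeta:\ \chi\in C^\infty(\bar\Omega)\text{ vanishes near }\Gamma,\ \zeta\in E,\ \Delta\zeta\in C_c^\infty(\Omega)\}$$
is dense in $E_\Gamma$. Odd reflection shows that $D_\Sigma\subset C^\infty(\bar\Omega)$. Integrating by parts and using the flatness of the faces, we recover the classical facts
$$E_\Sigma=H^2(\Omega)\cap H_0^1(\Omega),\qquad\|D^2z\|=\|\Delta z\|\quad\forall\,z\in E_\Sigma.\tag{2.3}$$

### 2.2 Two regularity results

On a Lipschitz domain, $\|z\|_{H^{1+\alpha}(\Omega)}\le C\|\Delta z\|_{H^{\alpha-1}(\Omega)}$ for $z\in H_0^1(\Omega)$ and $0<\alpha<\frac12$ (cf. Jerison & Kenig, 1995). Interpolation between $H^{-1}$ and $L_2$ yields
$$\|z\|_{H^{1+\alpha}(\Omega)}\le C\|\nabla z\|^{1-\alpha}\|\Delta z\|^\alpha\qquad\forall\,z\in E.\tag{2.4}$$

Let $r=\operatorname{dist}(\cdot,\Sigma)$. Suppose that $\zeta\in H_0^1(\Omega)$ is harmonic near $x_0\in\Sigma$, and that $s\in(0,1)$ is less than the exponent of every closed edge and vertex containing $x_0$. Then (cf. Maz'ya & Rossmann, 2010)
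$$|D^j\zeta|\le Cr^{s-j}\quad\text{near }x_0,\qquad j=0,1,2.\tag{2.5}$$

### 2.3 The spaces $E_\Gamma$

The next two lemmas put the classical edge and vertex expansions in the form we need.

**Lemma 2.2** Let $Y_h\rightharpoonup z$ in $E$. If the edge $e$ is not singular, or if $\|\nabla Y_h\|_{N_h(e)}=o(h^{\lambda_e})$, then $z$ is of class $H^2$ near every interior point of $e$.

*Proof.* Near such a point $\Omega$ is the product of a plane sector $\mathcal W$ and an interval $I$, with coordinates $(r,\vartheta,x_3)$. Fix a cut-off $\chi(r)$ equal to $1$ near $0$. For $\phi\in C_c^\infty(I)$ and $Y\in E$, the function $Y^\phi=\chi\int_IY\phi\,dx_3$ belongs to $H_0^1(\mathcal W)$ and has its Laplacian in $L_2(\mathcal W)$. By the plane theory (cf. Grisvard, 1985, Chapter 4),
$$Y^\phi=c_\phi(Y)\chi r^{\lambda_e}\sin(\lambda_e\vartheta)+w,\qquad|c_\phi(Y)|+\|w\|_{H^2(\mathcal W)}\le C\|\phi\|_{H^2(I)}\|\Delta Y\|,$$
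where $c_\phi$ is linear, and $c_\phi=0$ if $e$ is not singular.

If $e$ is singular, fix $\lambda_e<s<1$. The Sobolev and Hölder inequalities give $\|\nabla w\|_{\{r<h\}}\le Ch^s\|w\|_{H^2(\mathcal W)}$, so that
$$h^{\lambda_e}|c_\phi(Y_h)|\le C_\phi\big(\|\nabla Y_h\|_{N_h(e)}+h^s\big)=o(h^{\lambda_e}).$$
In both cases, therefore, $c_\phi(z)=0$ for all $\phi$.

For $\phi_0\in C_c^\infty(I)$, let $z_\varepsilon$ be a mollification of $\chi\phi_0z$ in $x_3$. Its slices have the form $z^\phi$ and are bounded in $H^2(\mathcal W)$, and $\partial_3z_\varepsilon\in H^1(\Omega)$. Thus $z_\varepsilon\in H^2(\Omega)\cap H_0^1(\Omega)$, and (2.3) gives $\|D^2z_\varepsilon\|\le\|\Delta(\chi\phi_0z)\|$. Let $\varepsilon\to0$. $\square$

At a vertex $p$, let $\rho=|x-p|$ and $B_R=B_R(p)$. Let $\varphi_k$ be the Dirichlet eigenfunctions of the cross-section, with eigenvalues $\lambda_k(\lambda_k+1)$, and put $\mathfrak s_p=\rho^{\lambda_1}\varphi_1$. Here $\lambda_1=\lambda_p$, and $\lambda_2\ge1$ by comparison with the whole sphere.

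**Lemma 2.3** Let $R$ be small and $z\in E$. If $p$ is not singular, then $\|\nabla z\|_{B_R}\le CR|\ln R|^{1/2}\|\Delta z\|$. If $p$ is singular, there is a bounded linear functional $c_p$ on $E$ such that
$$\|\nabla(z-c_p(z)\mathfrak s_p)\|_{B_R}\le CR\|\Delta z\|.\tag{2.6}$$

*Proof.* Let $z_R$ be harmonic in $B_R$ with $z-z_R\in H_0^1(B_R)$. Hardy's inequality gives $\|\nabla(z-z_R)\|_{B_R}\le C\|\rho\Delta z\|_{B_R}$. In the expansion $z_R=\sum_ka_k\rho^{\lambda_k}\varphi_k$, the gradients of the terms are orthogonal on each $B_{R'}$, with norms proportional to $(R')^{1/2+\lambda_k}$.

If $\lambda_p\ge\frac12$, then $d(R)=R^{-1}\|\nabla z\|_{B_R}$ therefore satisfies
$$d(R/2)\le d(R)+CR^{-1}\|\rho\Delta z\|_{B_R}.$$
Over dyadic radii, the squares of the last term sum to at most $C\|\Delta z\|^2$. The Cauchy–Schwarz inequality gives the first claim.

If $\lambda_p<\frac12$, then $d(R)=R^{-1}\min_c\|\nabla(z-c\mathfrak s_p)\|_{B_R}$ satisfies $d(R/2)\le2^{-1/2}d(R)+C\|\Delta z\|$, whence $d(R)\le C\|\Delta z\|$. The minimizers $c_R$ are linear in $z$, and $|c_R-c_{R/2}|\le CR^{1/2-\lambda_p}\|\Delta z\|$. Their limit $c_p(z)$ along dyadic radii satisfies (2.6). $\square$

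**Lemma 2.4** A function $z\in E$ belongs to $E_\Gamma$ if and only if it is of class $H^2$ near the interior points of the singular edges in $\Gamma$, and $c_p(z)=0$ at the singular vertices in $\Gamma$. In particular, $E_\Gamma=E$ if and only if $\Gamma$ contains no singular edge or vertex.

*Proof.* Necessity follows from the continuity of $c_p$, and from (2.3) applied to $\chi z$ with $\chi$ supported near an interior point of the edge.

Conversely, the conditions and Lemma 2.3 give $\|\nabla z\|_{B_R(p)}\le CR|\ln R|^{1/2}$ at every vertex $p\in\Gamma$. Take the cut-offs $\chi_\delta$ for the set of these vertices, and put $\bar\chi_n=n^{-1}\sum_{k=n+1}^{2n}\chi_{2^{-k}}$. The gradients of the summands live on disjoint shells, so (2.1) implies
$$\|\Delta(\bar\chi_nz)\|^2\le C+Cn^{-2}\sum_{k=n+1}^{2n}k\le C.$$
Hence $(1-\bar\chi_n)z\rightharpoonup z$. These functions are of class $H^2$ near $\Gamma$, by the hypothesis and Lemma 2.2, and so they lie in $E_\Gamma$.

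For the last statement, cut off $\mathfrak s_p$ or $r^{\lambda_e}\sin(\lambda_e\vartheta)$. $\square$

## 3. The discrete problems

### 3.1 The two methods

Let $V_h$ be the $P_1$ space on a shape-regular mesh with $h_T\le Ch$, and let $\mathring V_h=V_h\cap H_0^1(\Omega)$. We denote the nodal interpolant by $I_hy$ and the Ritz projection by $R_hy\in I_hy+\mathring V_h$.

Let $(\cdot,\cdot)_h$ be either the $L_2$ inner product or its lumped version, given by the vertex quadrature rule. In both cases the element mass matrices show that
$$\|w\|\le\|w\|_h\le\sqrt5\,\|w\|,\qquad|(v,w)_h-(v,w)|\le Ch\|v\|\,\|\nabla w\|\qquad\forall\,v,w\in V_h.\tag{3.1}$$
Define $\Delta_hv\in\mathring V_h$ by $(\Delta_hv,w)_h=-(\nabla v,\nabla w)$ for all $w\in\mathring V_h$. The two methods of Brenner *et al.* (2020) are
$$\bar y_h=\operatorname*{argmin}_{y_h\in I_hg+\mathring V_h,\ y_h\le I_h\psi}J_h(y_h),\qquad J_h(y_h)=\tfrac12\|y_h-y_d\|^2+\tfrac\beta2\|\Delta_hy_h\|_h^2,$$
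with $\bar u_h=-\Delta_h\bar y_h$. We say that a method *converges to* $y$ if $\bar y_h\to y$ in $H^1(\Omega)$ and $\bar u_h\to-\Delta y$ in $L_2(\Omega)$.

### 3.2 An abstract convergence result

We follow the scheme of Mosco (1969). Call a sequence $v_h\in\mathring V_h$ *admissible* if, for a constant $M\ge0$,
$$v_h\le M,\qquad|(\nabla v_h,\nabla w)|\le C\|w\|\quad\forall\,w\in\mathring V_h.\tag{3.2}$$
Then $(\nabla v_h,\nabla w)=(f_h,w)$ on $\mathring V_h$, with $\|f_h\|\le C$. The *lifts* $Y_h\in E$, defined by $-\Delta Y_h=f_h$, are bounded in $E$. They satisfy $R_hY_h=v_h$, so $Y_h-v_h\to0$ in $H^1(\Omega)$.

Call $y\in g+E$ *recoverable* if there are $y_h\in I_hg+\mathring V_h$ with
$$\|y-y_h\|_{L_\infty(\Omega)}+\sup_{0\ne w\in\mathring V_h}\frac{(\nabla(y-y_h),\nabla w)}{\|w\|}\longrightarrow0.\tag{3.3}$$

**Lemma 3.1** Suppose that $g+z$ is recoverable for all $z\in D_\Gamma$.

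(a) We have $\limsup J_h(\bar y_h)\le J(\bar y_\Gamma)$, and $\bar y_h-I_hg$ is admissible.

(b) Every sequence $h\to0$ has a subsequence along which $\bar y_h\to y$ in $H^1(\Omega)$ and $\bar u_h\rightharpoonup-\Delta y$ in $L_2(\Omega)$, where $y\in g+E$ and $y\le\psi$.

(c) If all these limits lie in $g+E_\Gamma$, then the method converges to $\bar y_\Gamma$ and $J_h(\bar y_h)\to J(\bar y_\Gamma)$.

*Proof.* There is $\phi\in C_c^\infty(\Omega)$ with $g-\phi<\psi$ on $\bar\Omega$. By convex combination and density, $\bar y_\Gamma$ is the limit in $g+E$ of functions $y\in g+D_\Gamma$ with $y<\psi$ on $\bar\Omega$. For such $y$ the functions in (3.3) are eventually feasible, and (3.1) gives
$$\|\Delta_hy_h\|_h=\sup_w\frac{(\nabla y_h,\nabla w)}{\|w\|_h}\le\|\Delta y\|+o(1).$$
This proves the bound in (a). Admissibility follows because $|(\nabla I_hg,\nabla w)|\le C\|D^2g\|\,\|w\|$, by elementwise interpolation and inverse estimates.

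Weak compactness of the lifts yields $y$ in (b). To identify the weak limit of $\bar u_h$, pass to the limit in $(\bar u_h,I_h\phi)_h=(\nabla\bar y_h,\nabla I_h\phi)$ for $\phi\in C_c^\infty(\Omega)$, using (3.1).

In (c), we have $J(y)\le\liminf J_h(\bar y_h)\le J(\bar y_\Gamma)$ along the subsequence. This forces $y=\bar y_\Gamma$. Together with (a), it also gives convergence of the costs and $\|\bar u_h\|\to\|\Delta y\|$. $\square$

## 4. Preliminary estimates

Only shape regularity and $h_T\le Ch$ are used in this section.

### 4.1 A weighted energy estimate

We combine weighted norms (cf. Natterer, 1975) with superapproximation (cf. Nitsche & Schatz, 1974). The weight has two scales, and the resulting gain $\epsilon$ will settle the endpoint cases. For a union $U$ of elements, let $\mathring V_h(U)$ consist of the members of $\mathring V_h$ that vanish outside $U$.

**Lemma 4.1** There is $\epsilon\in(0,\frac14]$, depending only on $\Omega$ and the shape regularity, with the following property. Let $\frac12\le a<1$, and let $\xi\in\mathring V_h(U)$ satisfy $(\nabla\xi,\nabla w)=(\Phi,\nabla w)$ for all $w\in\mathring V_h(U)$. For $x_0\in T_0\in\mathcal T_h$, put
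$$A^2=\int_U(|x-x_0|+h_{T_0})^{-a}|\Phi|^2\,dx.$$
Then
$$|\xi(x_0)|\le C_ah^{(a-1)/2}(h/h_{T_0})^{(1-\epsilon)/2}A,\qquad\|\nabla\xi\|_{B_\delta(x_0)}\le C_a\delta^{a/2}A\quad(\delta\ge h).\tag{4.1}$$

*Proof.* With $k$ large, define
$$\tau^2=|x-x_0|^2+h_{T_0}^2,\qquad\sigma^2=|x-x_0|^2+k^2h^2,\qquad\omega=\tau^{-\epsilon}\sigma^{\epsilon-a}.$$
An element $T$ either meets $T_0$ and has comparable size, or has distance at least $ch_T$ from it. Hence $h_T\le C\tau$ on $T$, and $\max_T\omega\le C\min_T\omega$.

With $b=a-\epsilon$, differentiation gives
$$-\frac{\Delta\omega}{\omega}\ge\frac{\epsilon(1-\epsilon)}{\tau^2}+\frac{b(1-b)-2\epsilon b}{\sigma^2}=\epsilon(1-\epsilon)(\tau^{-2}-\sigma^{-2})+a(1-a)\sigma^{-2}=:2\mu^2.$$
Consequently,
$$\mathcal N^2:=\int_\Omega\omega\big(|\nabla\xi|^2+\mu^2\xi^2\big)\,dx\le(\nabla\xi,\nabla(\omega\xi)).$$

Put $\nu^2=\epsilon\tau^{-2}+\sigma^{-2}$. Then $|\nabla\omega|\le C\nu\omega$, $|D^2\omega|\le C\nu^2\omega$ and $\nu\le C_a\mu$. Moreover,
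$$\nu^2\le\epsilon(\tau^{-2}-\sigma^{-2})+2\sigma^{-2}\le\mu\big(2\epsilon^{1/2}\tau^{-1}+C_a\sigma^{-1}\big).$$
So $h_T\nu\le\kappa$ and $h_T\nu^2\le\kappa\mu$ on $T$, where $\kappa=C\epsilon^{1/2}+C_a/k$ and $C$ is independent of $a$. Since $\xi$ is affine on each element, the interpolation estimate yields
$$\|\omega^{-1/2}\nabla(\omega\xi-I_h(\omega\xi))\|\le C\kappa\mathcal N.$$

Test with $I_h(\omega\xi)$ and use $\omega\le\tau^{-a}$. This gives $\mathcal N^2\le C\kappa\mathcal N^2+C_aA\mathcal N$. Choosing first $\epsilon$ and then $k$, we obtain $\mathcal N\le C_aA$, which implies the second estimate. The first follows from
$$h_{T_0}^{1/2}\omega(x_0)^{1/2}|\xi(x_0)|\le C\|\omega^{1/2}\xi\|_{L_6(\Omega)}\le C\|\nabla(\omega^{1/2}\xi)\|\le C_a\mathcal N.\qquad\square$$

### 4.2 A commutator estimate

Let $\chi$ be smooth with $|D^j\chi|\le C\delta^{-j}$ for $j\le2$, where $\delta\ge h$. Let $U$ be the union of the elements that meet its support. For $\xi,w\in\mathring V_h$,
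$$|(\nabla\xi,\nabla I_h(\chi w))-(\nabla I_h(\chi\xi),\nabla w)|\le C\big(\delta^{-1}\|\nabla\xi\|_U+\delta^{-2}\|\xi\|_U\big)\|w\|_U.\tag{4.2}$$
Indeed, without $I_h$ the difference equals $(2\nabla\chi\cdot\nabla\xi+\xi\Delta\chi,w)$. The two interpolation errors are bounded by means of $h_T\|\nabla w\|_T\le C\|w\|_T$ and
$$\|\nabla(\chi v-I_h(\chi v))\|_T\le Ch_T\big(\delta^{-1}\|\nabla v\|_T+\delta^{-2}\|v\|_T\big)\qquad\forall\,v\in V_h.$$

### 4.3 The Ritz projection near the edges

Let $\Pi_h$ be the operator of Scott & Zhang (1990) that preserves zero boundary values. By (2.2) and (2.4), for any corner set, $Y\in E$ and $0<\alpha<\frac12$,
$$\|\nabla(\chi_\delta Y-\Pi_h(\chi_\delta Y))\|\le C(h/\delta)^\alpha\big(\|\nabla Y\|_{N_{2\delta}}+\delta\|\Delta Y\|\big).\tag{4.3}$$

**Lemma 4.2** There is a constant $k_1\ge1$ such that, for $\delta=k_1h$ and all $Y\in E$,
$$\|\nabla Y\|_{N_{2\delta}(\Sigma)}\le2\|\nabla R_hY\|_{N_{2\delta}(\Sigma)}+\delta\|\Delta Y\|.$$

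*Proof.* Take $\Gamma=\Sigma$ and put $B=\|\nabla Y\|_{N_{2\delta}}+\delta\|\Delta Y\|$. By (2.2) and (2.3), $\|D^2(Y-\chi_\delta Y)\|\le CB/\delta$. Together with (4.3), this gives $\|\nabla(Y-R_hY)\|\le C(h/\delta)^{1/4}B$, which is at most $B/2$ for large $k_1$. Apply the triangle inequality. $\square$

## 5. Convergence analysis for arbitrary meshes of type $\gamma$

**Lemma 5.1** On any family of type $\gamma\in(1,5]$, the function $y=g+z$ is recoverable for every $z\in D_{\Gamma_\gamma}$.

*Proof.* Let $\Phi=\nabla(y-I_hy)$. We will use $(h/h_T)^{1/2}\le Ch^{-\Lambda}$.

*The case $\gamma\le3$.* Let $0<s_1<s_2<\Lambda$. By (2.5), $|D^jz|\le Cr^{s_2-j}$ on $\Omega$ for $j\le2$. If $\operatorname{dist}(T,\Sigma)\ge h_T$, then $|\Phi|\le Ch_Tr^{s_2-2}$ on $T$. Otherwise $r\le2h_T$ and $|\Phi|\le Cr^{s_2-1}$ on $T$. In both cases
$$|\Phi|\le Ch^{s_1}r^{s_2-s_1-1}.$$

Apply Lemma 4.1 to $\xi=R_hy-I_hy$. In cylindrical coordinates about an edge, $r^{2(s_2-s_1-1)}$ is integrable across the edge and $|x_3-x_{0,3}|^{-a}$ is integrable along it. Thus $A\le Ch^{s_1}$ uniformly in $x_0$, and
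$$\|\xi\|_{L_\infty(\Omega)}\le Ch^{s_1+(a-1)/2-(1-\epsilon)\Lambda}.$$
The exponent is positive for $s_1$ close to $\Lambda$ and $a$ close to $1$. So $y_h=R_hy$ satisfies (3.3).

*The case $3<\gamma\le5$.* Now $y\in C^2(\bar\Omega)$ and $|\Phi|\le Ch$. Let $\delta=h|\ln h|$. Take a smooth partition of unity $\{\chi_j\}$ at scale $\delta$, with bounded overlap and $O(\delta^{-3})$ members. Let $U_j$ be the union of the elements meeting $\operatorname{supp}\chi_j$, and let $\xi_j\in\mathring V_h(U_j)$ solve the equation of Lemma 4.1. The energy estimate and (4.1) with $a=\frac12$ give
$$\|\nabla\xi_j\|+\delta^{-1}\|\xi_j\|\le Ch\delta^{3/2},\qquad\|\xi_j\|_{L_\infty(\Omega)}\le Ch^{2-(1-\epsilon)\Lambda}|\ln h|^{5/4}.$$
Since $\Lambda\le2$, the functions $y_h=I_hy+\sum_jI_h(\chi_j\xi_j)$ converge uniformly to $y$. As $w=\sum_jI_h(\chi_jw)$, estimate (4.2) yields
$$(\nabla(y-y_h),\nabla w)=\sum_j\big[(\nabla\xi_j,\nabla I_h(\chi_jw))-(\nabla I_h(\chi_j\xi_j),\nabla w)\big]\le C\frac h\delta\|w\|.\qquad\square$$

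**Theorem 5.2** For both methods, on every family of type $\gamma\in(1,5]$,
$$J(\bar y)\le\liminf_{h\to0}J_h(\bar y_h)\le\limsup_{h\to0}J_h(\bar y_h)\le J(\bar y_{\Gamma_\gamma}),\tag{5.1}$$
$$\limsup_{h\to0}\big(\|\bar y-\bar y_h\|^2+\beta\|\bar u-\bar u_h\|^2\big)\le2\big(J(\bar y_{\Gamma_\gamma})-J(\bar y)\big).\tag{5.2}$$
In particular, the methods converge to $\bar y$ if $\bar y-g\in E_{\Gamma_\gamma}$.

*Proof.* The upper bound in (5.1) follows from Lemmas 3.1(a) and 5.1. By (3.1),
$$J_h(\bar y_h)\ge J(\bar y)+\big[(\bar y-y_d,\bar y_h-\bar y)+\beta(\bar u,\bar u_h-\bar u)\big]+\tfrac12\|\bar y-\bar y_h\|^2+\tfrac\beta2\|\bar u-\bar u_h\|^2.$$
The bracket has a non-negative lower limit, by Lemma 3.1(b) and the variational inequality for (1.1). This gives the lower bound and (5.2). Convergence of the states in $L_2(\Omega)$ implies convergence in $H^1(\Omega)$, again by Lemma 3.1(b). $\square$

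## 6. Construction of the meshes

### 6.1 A mesh on one tetrahedron

Let $K$ be a tetrahedron with a distinguished edge. For a continuous function $v$, let $\ell_Kv$ be its affine interpolant at the four vertices, and let $m(v)$ be the value of $v-\ell_Kv$ at the midpoint of that edge. We build a mesh that turns a small value of $m(v)$ into a large value of $v$ inside $K$.

**Lemma 6.1** Fix $0<\theta<\frac12$, a bound for the shape of $K$, and a sign $\pm$. For all large $n$, the tetrahedron $K$ has a mesh of $O(n)$ elements, shape regular uniformly in $n$ and $K$, with the following properties.

- Its trace on $\partial K$ is that of the bisection of the distinguished edge.
- All elements have diameter at least $c2^{-n}h_K$, and those touching $\partial K$ have diameter at least $ch_K$.
- Let $v$ be a $P_1$ function with $(\nabla v,\nabla w)_K=(f,w)_K$ for all $P_1$ functions $w$ vanishing on $\partial K$. If $v\le M$, where $M\ge0$, then
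$$\|\nabla(v-\ell_Kv)\|_K\le C\big(h_K^{1/2}|m(v)|+h_K\|f\|_K\big),\tag{6.1}$$
$$\pm m(v)\le Ch_K^{1/2}\|f\|_K+C2^{-\theta n}\big(M+\|\ell_Kv\|_{L_\infty(K)}\big).\tag{6.2}$$

*Proof.* After an affine map, $K$ has the vertices
$$P_1=(1,1,0),\quad P_2=(1,-1,0),\quad P_3=(-1,0,1),\quad P_4=(-1,0,-1),$$
and the distinguished edge $P_1P_2$ has the midpoint $P_0=(1,0,0)$. The scaled Dirichlet form becomes $\int_K\mathbf A\nabla v\cdot\nabla w\,dx$, where $\mathbf A$ is a constant symmetric matrix with eigenvalues in a fixed compact subset of $(0,\infty)$. All constants below are uniform in $\mathbf A$.

*Step 1: the mesh.* Put $P_i'=P_i/2$. Fix $2^\theta<L<\sqrt2$, and for small $\eta>0$ let
$$t=\frac{L+1/2}{L+1},\qquad Q_1=(t,\,t-2\eta,\,\eta),\qquad Q_2=(t,\,2\eta-t,\,\eta).$$
In the shell $K\setminus\frac12K$ we first take ten tetrahedra:

- the joins of $P_3P_3'$ with $P_1P_0$, $P_0P_2$, $P_2P_4$ and $P_4P_1$;
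- the joins of $P_4P_4'$ with $P_1P_0$, $P_0P_2$, $P_2P_3'$ and $P_3'P_1$;
- $P_iP_i'P_3'P_4'$ for $i=1,2$.

What remains is the double pyramid over the trapezoid $P_1P_2P_2'P_1'$, with apexes $P_3'$ and $P_4'$. We fill it with seventeen tetrahedra ($i=1,2$):

- the cones from both apexes over $P_iQ_iP_i'$, $P_iP_0Q_i$ and $P_i'P_0'Q_i$;
- the cones from $P_3'$ over $Q_1Q_2P_0$ and $Q_1Q_2P_0'$;
- the cones from $P_4'$ over $P_0P_0'Q_i$;
- the sliver $P_0P_0'Q_1Q_2$.

At $\eta=0$ the sliver and the four cones over $P_iQ_iP_i'$ are flat, and the other twelve tetrahedra tile the double pyramid. For $\eta>0$, the segment $Q_1Q_2$ passes above $P_0P_0'$. The point $Q_1$ lies on the inner side of both faces through $P_1P_1'$, because $x_1-x_2\pm x_3=2\eta\pm\eta>0$ there, and $Q_2$ is symmetric to $Q_1$. So the five thin tetrahedra are positively oriented, with volumes comparable to $\eta$, and we obtain a conforming mesh for small $\eta$.

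Repeat this shell at the scales $1,\frac12,\dots,2^{1-n}$, and bisect $2^{-n}K$ at $2^{-n}P_0$. We call the result the mesh of depth $n$.

*Step 2: amplification.* Let $m'(v)=v(P_0')-\frac12(v(P_1')+v(P_2'))$. For $i=0,1,2$, the point $tP_i=(LP_i+P_i')/(L+1)$ lies on the mesh edge $P_iP_i'$. Hence
$$\frac{Lm(v)+m'(v)}{L+1}=\Big[v(tP_0)-v\Big(\frac{Q_1+Q_2}2\Big)\Big]+\frac12\sum_{i=1}^2\big[v(Q_i)-v(tP_i)\big].$$
Each bracket compares two points at distance $O(\eta)$ in one thin element. Therefore
$$|Lm(v)+m'(v)|\le C\eta^{1/2}\|\nabla v\|_K,\tag{6.3}$$
with $C$ independent of $\eta$.

Let $\zeta_n$ take the value $(-L)^k$ at $2^{-k}P_0$ for $0\le k\le n$, and vanish at all other nodes. In the outer shell it equals $(x_1-t)/(1-t)$ on the sliver and vanishes on the other thin elements. By scaling,
$$\|\nabla\zeta_n\|_K^2\le C\sum_{k\ge0}(L^2/2)^k\le C,$$
uniformly in $n$ and $\eta$. The discrete harmonic function $z_n$ with the same boundary values obeys the same kind of bound, and $m(z_n)=1$. By (6.3), we can now fix $\eta$ so that
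$$L_n:=-m'(z_n)\ge2^\theta\qquad\forall\,n\ge1.$$
This fixes the shape regularity.

*Step 3: growth and sign.* Affine functions are discrete harmonic. Together with $z_{n-1}(2\,\cdot)$ they span the five-dimensional space of traces on $\partial(\frac12K)$. Hence
$$z_n(x)=\ell_{K/2}z_n(x)-L_nz_{n-1}(2x)\quad\text{on }\tfrac12K.\tag{6.4}$$
The energy bound shows that $z_n$ is uniformly bounded on the outer shell, and so the affine term in (6.4) is bounded too.

Let $Z_n=\max|z_n|\ge1$. Iterating (6.4), we see that $z_n-\ell_{2^{-k}K}z_n$ is a multiple of $z_{n-k}(2^k\,\cdot)$ on $2^{-k}K$, with a factor of modulus at least $2^{\theta k}$. Thus
$$2^{\theta k}Z_{n-k}\le2Z_n\qquad(0\le k\le n).\tag{6.5}$$
If $\varsigma\in\{1,-1\}$ and $\max(\varsigma z_n)=Z_n$, then (6.4) gives
$$\max(-\varsigma z_{n+1})\ge L_{n+1}Z_n-C\ge Z_{n+1}-2C.$$
For large $n$ we may therefore assume $\max(\pm z_n)\ge Z_n/2$, after increasing the depth by one if necessary.

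*Step 4: the load.* Write $v=\ell_Kv+m(v)z_n+v^0$. Then $v^0$ vanishes on $\partial K$ and has the load $f$. So $\|\nabla v^0\|_K\le C\|f\|_K$, which proves (6.1).

Let $G_n$ be the best constant in $\max|v^0|\le G_n\|f\|_K$. On the outer shell, $|v^0|\le C\|f\|_K$. Decompose $v^0$ on $\frac12K$ in the same way. The rescaled load $\frac14f(\cdot/2)$ has norm at most $2^{-1/2}\|f\|_K$, so
$$G_n\le CZ_{n-1}+2^{-1/2}G_{n-1},\qquad G_0=0.$$
By (6.5), $G_n\le CZ_n$. If $\pm m(v)\ge0$, evaluate $v\le M$ at a maximum point of $\pm z_n$ to obtain
$$\tfrac12Z_n|m(v)|\le M+\|\ell_Kv\|_{L_\infty(K)}+CZ_n\|f\|_K.$$
Since $Z_n\ge2^{\theta n-1}$, this is (6.2). $\square$

### 6.2 The global mesh

Take a quasi-uniform family $\mathcal S_h$ of mesh size $h$ and mark some of its tetrahedra. Split each marked $S$ into four parts at its incentre $o_S$.

If two marked tetrahedra $S$ and $S'$ share a face $F$, the two parts adjacent to $F$ form a bipyramid $D_F$. As in Worsey & Farin (1987), the axis $o_So_{S'}$ crosses $F$ between the points where the two inscribed spheres touch it. The crossing point therefore has distance at least $ch$ from $\partial F$. So $D_F$ can be cut into three uniformly shape-regular tetrahedra around the axis, which we call *cells*. For a boundary face $F$ of a marked $S$, let $D_F$ be the part of $S$ adjacent to $F$.

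Mesh each cell by Lemma 6.1, with the axis as distinguished edge and $n=\lceil(\gamma-1)\log_2(1/h)\rceil$. Use both signs in each bipyramid. The traces match, and the resulting family $\mathcal T_h$ is of type $\gamma$. We set
$$s=\theta(\gamma-1)=2\theta\Lambda,$$
so that $2^{-\theta n}\le h^s$.

### 6.3 A rigidity estimate

On these meshes, an upper bound for $v$ and a bound for its discrete Laplacian control all second differences of $v$.

**Lemma 6.2** Let $v\in\mathring V_h$ satisfy $v\le M$ and $(\nabla v,\nabla w)=(f,w)$ for all $w\in\mathring V_h$, where $f\in L_2(\Omega)$. Put
$$\varrho=|f|+h^{s-2}(M+|v|).$$
There is $G\in[H^1(\Omega)]^3$ such that
$$\|\nabla v-G\|_S+h\|\nabla G\|_S\le Ch\|\varrho\|_{N_{Ch}(S)}$$
for every $S\in\mathcal S_h$ for which all tetrahedra meeting $N_{Ch}(S)$ are marked.

*Proof.* *Step 1: $v$ is almost affine on each cell.* Let $F$ be an interior face. The three cells of $D_F$ share the same number $m(v)$. An inverse estimate on the elements at the vertices of a cell gives $\|\ell_Kv\|_{L_\infty(K)}\le Ch^{-3/2}\|v\|_K$. So (6.2), used with both signs, yields $|m(v)|\le Ch^{1/2}\|\varrho\|_{D_F}$. By (6.1), the cellwise affine interpolant $\tilde v$ satisfies
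$$\|\nabla(v-\tilde v)\|_{D_F}\le Ch\|\varrho\|_{D_F}.$$

*Step 2: $v$ is almost affine on $D_F$.* Let $q$ be cellwise affine, equal to $0$ on the axis and to $1$ at the vertices of $F$. The axis crosses the interior of $F$, so the affine extension of $q$ from a cell is negative at the remaining vertex of $F$. Hence the jumps of the normal derivative of $q$ across the three inner triangles have one sign and size at least $c/h$.

Write $\tilde v=\ell_F+\kappa q$ with $\ell_F$ affine, and let $\varphi\in\mathring V_h$ be the nodal basis function at the midpoint of the axis. Integration by parts gives $|(\nabla q,\nabla\varphi)|\ge ch$ and $(\nabla\ell_F,\nabla\varphi)=0$. Therefore
$$ch|\kappa|\le|(f,\varphi)|+|(\nabla(v-\tilde v),\nabla\varphi)|\le Ch^{3/2}\|\varrho\|_{D_F}.$$
It follows that
$$\|\nabla(v-\ell_F)\|_{D_F}+h^{1/2}\max_{\text{vertices of }D_F}|v-\ell_F|\le Ch\|\varrho\|_{D_F}.\tag{6.6}$$
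For a boundary face, (6.6) holds with $\ell_F=v|_{D_F}$.

*Step 3: $v$ is almost affine on $S$.* Let $S^*$ be the union of the four sets $D_F$ belonging to $S$. Let $\phi\in H_0^1(S)$ be affine on the four parts of $S$, with $\phi(o_S)=1$, and put $b=(v-\ell_Sv)(o_S)$. The function $\ell_Sv+b\phi$ interpolates $v$ at the vertices of each part, so (6.6) gives
$$\|\nabla(v-\ell_Sv-b\phi)\|_S\le Ch\|\varrho\|_{S^*}.\tag{6.7}$$

Let $\tilde\phi\in\mathring V_h$ be the hat function at $o_S$ for the mesh in which the cells are not subdivided. Then $\phi-\tilde\phi$ vanishes on each $\partial D_F$, whence
$$(\nabla v,\nabla\phi)=(f,\tilde\phi)+\sum_{F\subset\partial S}(\nabla(v-\ell_F),\nabla(\phi-\tilde\phi))_{D_F}=O\big(h^{3/2}\|\varrho\|_{S^*}\big).$$
Since $(\nabla\ell_Sv,\nabla\phi)=0$ and $\|\nabla\phi\|^2\ge ch$, this and (6.7) imply $|b|\le Ch^{1/2}\|\varrho\|_{S^*}$. Thus
$$\|\nabla(v-\ell_Sv)\|_S\le Ch\|\varrho\|_{S^*}.\tag{6.8}$$

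*Step 4: the field $G$.* If $F=S\cap S'$, then $D_F$ overlaps both tetrahedra in sets of volume at least $ch^3$. By (6.6) and (6.8),
$$|\nabla\ell_Sv-\nabla\ell_{S'}v|\le Ch^{-1/2}\|\varrho\|_{S^*\cup S'^*}.$$
Let $G$ be continuous and piecewise affine on $\mathcal S_h$, equal at each node to $\nabla\ell_Sv$ for some adjacent $S$. Any two tetrahedra at a node are joined by a chain of bounded length through faces containing that node. The last estimate and (6.8) therefore complete the proof. $\square$

## 7. Convergence analysis for the constructed meshes

Fix $\gamma>1$ and a corner set $\Gamma\subset\Gamma_\gamma$. Every singular edge or vertex in $\Gamma$ has an exponent less than $\Lambda$. For a singular vertex that is an endpoint of an edge in $\Gamma_\gamma$, this holds because then $\Lambda>\frac12$.

Choose $\theta<\frac12$ so that $s=2\theta\Lambda$ exceeds all these exponents, and mark the tetrahedra that meet $N_{\sqrt h}(\Gamma)$. For $v$ as in Lemma 6.2 and any corner set $\Gamma'\subset\Gamma$, Lemmas 2.1 and 6.2 give
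$$\|\nabla v\|_{N_\delta(\Gamma')}\le C\delta\|\varrho\|_{N_{C\delta}(\Gamma')}\qquad(h\le\delta\le h|\ln h|).\tag{7.1}$$

### 7.1 Loss of the singularities

**Lemma 7.1** On these meshes, the $L_2$ limit $z$ of any convergent admissible sequence $v_h$ belongs to $E_\Gamma$.

*Proof.* The lifts converge weakly to $z$ in $E$. We check the conditions of Lemma 2.4.

*Edges.* Let $e\subset\Gamma$ be singular. Take a fixed smooth $0\le\chi\le1$ that equals $1$ near a given interior point of $e$ and vanishes near the other closed edges. By (4.2), the sequence $v_h'=I_h(\chi v_h)$ is admissible, and its lifts $Y_h'$ converge weakly to $\chi z$.

For $v_h'$, estimate (2.1) and $|N_{Ch}(e)|\le Ch^2$ give $\|\varrho\|_{N_{Ch}(e)}\le C(1+h^{s-1})$. As $v_h'$ vanishes near the other edges, Lemma 4.2 and (7.1) yield
$$\|\nabla Y_h'\|_{N_h(e)}\le C(h+h^s)=o(h^{\lambda_e}).$$
By Lemma 2.2, $z$ is of class $H^2$ near the given point.

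*Vertices.* Let $p\in\Gamma$ be singular, and write $\lambda=\lambda_p$ and $B_R=B_R(p)$. By (2.6), the lifts of $v_h$ satisfy $\|\nabla Y_h\|_{B_R}\le CR^{1/2+\lambda}$. Choose $\lambda<\alpha<\frac12$, and then $a\in[\frac12,1)$ with $a>1+2\lambda-2\alpha$.

Put $\Phi=\nabla(Y_h-\Pi_hY_h)$. The locality of $\Pi_h$ and (4.3) give
$$\|\Phi\|_{B_R}\le Ch^\alpha R^{1/2+\lambda-\alpha}\qquad(R\ge h),$$
where (2.4) is used directly if $R$ is of order one. Apply Lemma 4.1 to $\xi=v_h-\Pi_hY_h$ at $x_0=p$. The elements at $p$ have diameter at least $ch$, so summation over dyadic radii gives $A^2\le Ch^{1+2\lambda-a}$. Hence
$$\|\nabla(Y_h-v_h)\|_{B_R}\le CR^{a/2}A\le CR^{1/2}h^\lambda\qquad(R\ge h).\tag{7.2}$$

In particular $\|v_h\|_{B_R}\le CR^{3/2}$, by (2.1). With $\delta=h|\ln h|$, estimate (7.1) now gives $\|\nabla v_h\|_{B_\delta}\le C\delta(1+h^{s-2}\delta^{3/2})$. Combining this with (2.6) and (7.2), we find
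$$|c_p(Y_h)|\le C\delta^{-1/2-\lambda}\big(\|\nabla Y_h\|_{B_\delta}+\delta\big)\le C\big(|\ln h|^{-\lambda}+\delta^{1/2-\lambda}+h^{s-\lambda}|\ln h|^{2-\lambda}\big)\longrightarrow0.$$
Therefore $c_p(z)=0$. $\square$

### 7.2 The limit problem

**Theorem 7.2** Let $\gamma>1$, and let $\Gamma\subset\Gamma_\gamma$ be a corner set. There is a family of type $\gamma$, independent of $y_d$, $\beta$, $g$ and $\psi$, on which both methods satisfy
$$\|\bar y_h-\bar y_\Gamma\|_{H^1(\Omega)}+\|\bar u_h+\Delta\bar y_\Gamma\|+|J_h(\bar y_h)-J(\bar y_\Gamma)|\longrightarrow0.$$
It agrees with any prescribed quasi-uniform family outside $N_{2\sqrt h}(\Gamma)$ and has $O(h^{-2}|\ln h|)$ additional elements.

In particular, the upper bound in (5.1) is attained. For $\gamma>3$ and $\Gamma=\Sigma$, the limit is the minimizer of $J$ over $\{y\in g+H^2(\Omega)\cap H_0^1(\Omega):y\le\psi\}$.

*Proof.* We use the meshes above. There are $O(h^{-2})$ marked tetrahedra, and each cell has $O(|\ln h|)$ elements. By Lemmas 3.1 and 7.1, it remains to recover $y=g+z$ for $z\in D_\Gamma$.

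The function $\xi=R_hy-I_hy$ satisfies $\|\xi\|_{H^1(\Omega)}\le Ch^{\alpha_0}$. With $\delta=h^{1/4}$, put
$$y_h=I_hy+I_h((1-\chi_\delta)\xi)=R_hy-I_h(\chi_\delta\xi).$$
The nodes at which $\chi_\delta\ne1$ belong to elements of $\mathcal S_h$. Hence
$$\|y_h-I_hy\|_{L_\infty(\Omega)}\le Ch^{-1/2}\|\xi\|_{L_6(\Omega)}\le Ch^{\alpha_0-1/2}.$$
For small $h$ we have $y=g$ on $N_{2\delta}$. So (4.2) and an elementwise inverse estimate give
$$|(\nabla(y-y_h),\nabla w)|\le|(\nabla(g-I_hg),\nabla I_h(\chi_\delta w))|+C\delta^{-2}h^{\alpha_0}\|w\|\le C\big(\|D^2g\|_{N_{2\delta}}+h^{\alpha_0-1/2}\big)\|w\|.$$
Since $\alpha_0>\frac12$, this proves (3.3). $\square$

A nonconvex polyhedron has a singular edge, so the least exponent $\lambda_*$ of its singular edges and vertices is well defined and less than $1$.

**Corollary 7.3** Let $\Omega$ be nonconvex. Each method converges to $\bar y$ for all data and on all families of type $\gamma$ if and only if
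$$\gamma\le1+2\lambda_*.$$
For larger $\gamma$ and any $\beta>0$, convergence to a wrong limit occurs with $g=0$, $\psi=1$ and some $y_d\in C_c^\infty(\Omega)$ for which $|\bar y|\le\frac12$.

*Proof.* If $\Lambda\le\lambda_*$, then $\Gamma_\gamma$ contains no edge and no singular vertex. Thus $E_{\Gamma_\gamma}=E$ by Lemma 2.4, and Theorem 5.2 applies.

Otherwise $E_{\Gamma_\gamma}$ is a proper closed subspace of $E$. For $g=0$, the unconstrained minimizer $y\in E$ is determined by
$$(y,z)+\beta(\Delta y,\Delta z)=(y_d,z)\qquad\forall\,z\in E.$$
As $y_d$ runs through $C_c^\infty(\Omega)$, these minimizers are dense in $E$, since only $z=0$ is orthogonal to all of them in the inner product on the left. Choose one outside $E_{\Gamma_\gamma}$ and scale it so that $|y|\le\frac12$. Then $\bar y=y\ne\bar y_{\Gamma_\gamma}$, and Theorem 7.2 applies. $\square$

**Example 7.4** The L-shaped block has one singular edge, with exponent $\frac23$, and no singular vertex. Both methods converge to $\bar y$ on all families of type $\gamma\le\frac73$. For every $\gamma>\frac73$, Lemma 2.4 gives $E_{\Gamma_\gamma}=H^2(\Omega)\cap H_0^1(\Omega)$, so there is a family on which they converge to the plate solution $\bar y_\Sigma$.

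**Example 7.5** Remove from a cube a pyramid with its base in a face and its apex $p$ inside the cube. Points on the sphere have zero capacity, so $\lambda_p\to0$ as the pyramid becomes thin. Hence no condition $h_T\ge ch^\gamma$ with a fixed $\gamma>1$ can replace quasi-uniformity on all polyhedra in Theorems 5.4 and 6.1 of Brenner *et al.* (2020), even if one asks only for convergence.

**Remark 7.6** The restriction $\gamma\le5$ in Theorem 5.2 is necessary on every polyhedron. For $\gamma>5$, mark all tetrahedra and choose $\theta$ so that $s>2$. Take $g=0$, $\psi=1$ and $y_d=\bar y+\beta\Delta^2\bar y$, where $\bar y\in C_c^\infty(\Omega)$ satisfies $|\bar y|<1$ and is a nonzero multiple of $x_1x_2$ on a ball $B$. Then $\bar y=\bar y_\Sigma$, so the conclusion of Theorem 5.2 would be convergence to $\bar y$, and in particular $\|\bar u_h\|_B\to0$.

Apply Lemma 6.2 to $\bar y_h$, with $f$ the elementwise affine $L_2$ representative of $(\bar u_h,\cdot)_h$, for which $\|f\|_T\le C\|\bar u_h\|_T$. On a smaller ball we obtain fields with $G\to\nabla\bar y$ and $\nabla G\to0$ in $L_2$. This is impossible, because $\bar y$ is not affine there.

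## 8. Concluding remarks

On shape-regular tetrahedral meshes, nodal state constraints can remove singular functions from the state space, even when the exact constraint is nowhere active. For $1<\gamma\le5$, Theorems 5.2 and 7.2 identify the singularities that can be lost and give the exact worst limiting cost for all data.

There is no corresponding threshold on polygons. There the Sobolev and inverse inequalities give $\|R_hy-I_hy\|_{L_\infty(\Omega)}\le C_qh^{\alpha_0-2\gamma/q}$ for every finite $q$, so every state is recoverable for every $\gamma$.

The shape regularity constant of our meshes is independent of $h$, but it deteriorates as $\theta\to\frac12$. We do not claim that the phenomenon occurs on the usual graded meshes or on meshes generated by a particular adaptive algorithm. We have also not determined the sharp convergence rates below the threshold.
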